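\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[1]{\mathcal{D}(#1)}
\newcommand{\IQR}{\mathtt{IQR}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\rnd}[1]{\langle #1\rangle}

\title{Simple Privacy Loss Accounting for Random Allocation via Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random allocation, each record takes part in one uniformly chosen step of a $t$-step private algorithm. Feldman and Shenfeld \cite{FS26a} proved that the privacy loss distribution (PLD) of this scheme can be bounded from above, with error $\alpha$ in the loss and $\beta$ in probability, in time $O((\IQR_{\beta/t}/\alpha)^2\log^3 t)$. Here $\IQR_{\beta/t}$ is an interquantile range of the loss of a single step. Their proof carries approximate stochastic domination through a sequence of rounded convolutions.

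We prove the same theorem, with the same parameters, without any such invariant. The proof rests on a two-sided inequality: if the $t$ losses are clipped at their $\beta/t$ and $1-\beta/t$ quantiles, then the CDF of any monotone function of them is still determined up to a band of width $\beta$. What remains is to add bounded positive numbers with small relative error, and the direction of rounding no longer matters. One routine serves both adjacency directions, and one run gives both an upper and a lower bound.
\end{abstract}

\section{Introduction}
A differentially private algorithm becomes more private when an observer does not know which of its steps used a given record. Random allocation, also called balls-and-bins sampling, creates this uncertainty by sending each record to one of $t$ steps, uniformly and independently of the other records. It was studied as a way of forming batches in private optimization \cite{CGH25,CCG25}, where it has better utility than Poisson sampling.

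To use the scheme one has to compute its privacy parameters. The first analyses gave Monte Carlo estimates \cite{CGH25,CCG25} or bounds on particular divergences \cite{FS25,DCO25,SK26}. Feldman and Shenfeld \cite{FS26a} showed how to compute the entire privacy loss distribution (PLD), which is the input that numerical composition requires. They observed that the loss is, up to sign, the logarithm of an average of $t$ independent likelihood ratios. Their main theorem \cite[Theorem~4.6]{FS26a} states that a valid and arbitrarily tight upper bound on this random variable can be computed efficiently.

\subsection{Our Contribution}
We give a short proof of that theorem, restated here as Theorem~\ref{thm:main}. The whole argument is in Appendix~\ref{apd:main}, and it uses no result from earlier work.

The proof in \cite{FS26a} requires every intermediate distribution to be a valid and tight bound on a partial sum. This requirement accounts for most of its parts:
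\begin{itemize}
\item rules for propagating $(\alpha,\beta)$-approximate domination through sums, proved by convolution integrals (Claim~4.3 and Lemma~4.5 there);
\item cells at $0$ and $\infty$ in every table, which carry the truncated mass;
\item two versions of convolution, one rounding up and one rounding down, with validity and tightness each tracked through all the steps.
\end{itemize}
Our proof has none of these parts. We apply one inequality to the exact loss before anything is computed, and we make the result a valid bound by one correction at the end. The computation in between is repeated squaring, as in \cite{FS26a}. It now runs on bounded variables and on a single fixed grid, and its error analysis involves no probability.

Two further results follow. A matching lower bound needs no second run (Remark~\ref{rem:lower}). Also, the FFT idea of \cite{FS26b} can be added in a few lines, which gives the same guarantees in nearly linear time (Theorem~\ref{thm:fast}).

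\paragraph{Technical overview:}
Let $T$ be the loss of random allocation. It is a nondecreasing function of $t$ independent variables. Let $\widetilde T$ be the same function of these variables after each is clipped at its $\beta/t$ and $1-\beta/t$ quantiles. Conditioning a variable to lie below its upper quantile lowers it at least as much as clipping does, and the symmetric statement holds at the lower quantile. This gives
\begin{equation}\label{eq:band}
(1-\beta)F_{\widetilde T}\;\le\;F_T\;\le\;(1-\beta)F_{\widetilde T}+\beta .
\end{equation}
The left side is the CDF of a variable that equals $\widetilde T$ with probability $1-\beta$ and $+\infty$ otherwise. The first inequality says that this variable is a valid bound on $T$, and the second says that it is tight. It therefore suffices to approximate $\widetilde T$ to within $\pm\alpha/2$ on every outcome and then add $\alpha/2$. Adding the exponentiated variables in pairs, and rounding after each addition, gives such an approximation.

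\subsection{Related Work}
The closest work is \cite{FS26a}. The theorem, the formula for the loss, and the use of repeated squaring with direct convolution on a geometric grid all come from there. Repeated squaring of discretized PLDs was used earlier for composition \cite{MM18,SMM19}. Gopi, Lee and Wutschitz \cite{GLW21} analyze composition through a coupling with two-sided error, and they correct for this error in the final privacy parameters.

In later work, Feldman and Shenfeld \cite{FS26b} give an accountant whose running time is nearly linear in $1/\alpha$. It combines FFTs on dyadic bands with mean-preserving projections, and it truncates at the $\beta/2t$ quantiles. Its validity rests on the convex order, and it obtains one adjacency direction from the other by duality. Its output bounds the privacy profile but need not dominate the loss stochastically, so its guarantee differs from the one proved here. The tightness analysis in that work already uses a coupling in which each summand is rounded at most $\lceil\log_2t\rceil+1$ times. Lemma~\ref{lem:sum} uses the same count, which is also the classical error bound for pairwise floating-point summation (see \cite{Hig93}). We claim no novelty for it.

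The ingredient we add is the reduction~\eqref{eq:band}. The inequality is elementary and can also be deduced from the correlation inequality of Harris \cite{Har60}. We prove it directly, and we are not aware of an earlier use of it in privacy accounting.

\section{Preliminaries}\label{sec:prelim}
The definitions in this section follow \cite{FS26a}. Random variables take values in $[-\infty,\infty]$, and $\exp$ and $\ln$ are extended by continuity. We write $F_X(x)=\PP(X\le x)$. Inside $O(\cdot)$, $\log$ stands for $\max\{1,\log_2\}$.

\subsection{Privacy Loss and Stochastic Domination}
For distributions $P,Q$ with densities $p,q$, the \emph{privacy loss} $L_{P,Q}$ is $\ln(p(\omega)/q(\omega))$ for $\omega\sim P$. Its law is the PLD of the pair.

\begin{definition}[PLD realization]
A random variable $L$ is a \emph{PLD realization} if $\PP(L=-\infty)=0$ and $\EE[e^{-L}]\le1$. Its \emph{dual} $\dual L$ satisfies $\PP(\dual L\in B)=\EE[e^{-L};\,-L\in B]$ for Borel sets $B\subseteq\mathbb R$, and has its remaining mass at $+\infty$. In particular, $\dual{L_{P,Q}}$ has the law of $L_{Q,P}$.
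\end{definition}

\begin{definition}[Stochastic domination]
We write $T\preceq_{(\alpha,\beta)}U$ if $\PP(T>x)\le\PP(U>x-\alpha)+\beta$ for all $x\in[-\infty,\infty]$, and $T\preceq U$ if this holds with $\alpha=\beta=0$. The domination $T\preceq U$ is \emph{$(\alpha,\beta)$-tight} if also $U\preceq_{(\alpha,\beta)}T$.
\end{definition}

The privacy profile $\delta_T(\eps)=\EE[(1-e^{\eps-T})_+]$ is the expectation of a nondecreasing function of $T$ with values in $[0,1]$. Tight domination therefore gives $\delta_T(\eps)\le\delta_U(\eps)\le\delta_T(\eps-\alpha)+\beta$.

For $\eta\in[0,1/2]$, the \emph{$\eta$-interval} of $X$ is $[F_X^{-1}(\eta),F_X^{-1}(1-\eta)]$, where $F_X^{-1}(0)$ is the lower end of the support. Its length is denoted by $\IQR_\eta(X)$. We use only the fact that $X$ falls below this interval with probability at most $\eta$, and above it with probability at most $\eta$.

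\subsection{The Privacy Loss of Random Allocation}
For a PLD realization $L$, let $L_i$ be copies of $L$ and let $D_i$ be copies of $\dual L$, all independent. Define
\begin{equation}\label{eq:psi}
\psi^{\rem}_t(L)=\ln\Bigl(\frac1t\Bigl(e^{L_1}+\sum_{i=2}^te^{-D_i}\Bigr)\Bigr),
\qquad
\psi^{\add}_t(L)=-\ln\Bigl(\frac1t\sum_{i=1}^te^{-L_i}\Bigr).
\end{equation}
We recall from \cite[Theorem~4.4]{FS26a} why these are the losses for removing and for adding a record. If each step is dominated by a pair $(P,Q)$, then random allocation is dominated by $\bar P_t=\frac1t\sum_iQ^{i-1}\times P\times Q^{t-i}$ and $Q^t$ \cite{FS25}. The likelihood ratio of this pair is $\frac1t\sum_ip(\omega_i)/q(\omega_i)$. It is symmetric in the coordinates, so it has the same law under $\bar P_t$ as under $P\times Q^{t-1}$. Hence $L_{\bar P_t,Q^t}=\psi_t^{\rem}(L_{P,Q})$ and $L_{Q^t,\bar P_t}=\psi_t^{\add}(L_{Q,P})$ in law. Our proof needs only the definition~\eqref{eq:psi} and the following fact, which we verify directly.

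\begin{claim}\label{clm:real}
If $L$ is a PLD realization and $T$ is $\psi_t^{\rem}(L)$ or $\psi_t^{\add}(L)$, then $\EE[e^{-T}]\le1$.
\end{claim}

\paragraph{Model of computation.}
We count operations on real numbers, including $\exp$, $\ln$ and rounding to an integer. A query for a quantile or an interval probability of an input variable, or of its dual, is also one operation. This is the cost model implicit in \cite{FS26a}. Outputs are finite tables of values and probabilities.

\section{PLD Estimation via Clipping}\label{sec:main}
This section states the two lemmas, the algorithm and the theorem. Their proofs are in Appendix~\ref{apd:main}. To \emph{clip} a value $z$ to $[a,b]$ is to replace it by $\min\{\max\{z,a\},b\}$. The first lemma is inequality~\eqref{eq:band}.

\begin{lemma}[Clipping]\label{lem:clip}
Let $\beta\in[0,1]$ with $\beta/t\le1/2$. Let $Z_1,\dots,Z_t$ be independent, and let $a_i\le b_i$ satisfy $\PP(Z_i<a_i)\le\beta/t$ and $\PP(Z_i>b_i)\le\beta/t$. Let $\widetilde Z_i$ be $Z_i$ clipped to $[a_i,b_i]$. If $g$ is measurable and nondecreasing in each coordinate, then for all $x$,
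\[
\PP(g(Z)\le x)\ge(1-\beta)\,\PP(g(\widetilde Z)\le x)
\quad\text{and}\quad
\PP(g(Z)>x)\ge(1-\beta)\,\PP(g(\widetilde Z)>x).
\]
\end{lemma}

The multiplicative form matters. A plain union bound on each side confines the CDF only to a band of width $2\beta$. One would then have to clip at the $\beta/2t$ quantiles, and $\IQR_{\beta/2t}$ can be arbitrarily larger than $\IQR_{\beta/t}$.

The second lemma handles the bounded problem that remains.

\begin{lemma}[Pairwise summation]\label{lem:sum}
Let $X_1,\dots,X_t$ be independent and positive, with $X_2,\dots,X_t$ identically distributed. Suppose that each $\ln X_i$ lies in a known interval of length at most $R<\infty$. Given $\alpha>0$, one can compute in time $O(1+(R/\alpha)^2\log^3t)$ the exact law of a function $\widehat S$ of $X_1,\dots,X_t$ that always satisfies
\[
\bigl|\ln\widehat S-\ln(X_1+\dots+X_t)\bigr|\le\alpha/2 .
\]
\end{lemma}

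Let $L^{\rem}$ and $L^{\add}$ be the input PLD realizations. Both $\psi_t^{\rem}(L^{\rem})$ and $\psi_t^{\add}(L^{\add})$ have the form $g_s(Z)$, where $Z_1,\dots,Z_t$ are independent and
\[
g_s(z)=s\ln\Bigl(\frac1t\sum_{i=1}^te^{sz_i}\Bigr),\qquad s\in\{1,-1\}.
\]
In the remove direction $s=1$, $Z_1\sim L^{\rem}$ and $Z_2,\dots,Z_t\sim-\dual{L^{\rem}}$. In the add direction $s=-1$ and $Z_1,\dots,Z_t\sim L^{\add}$. For either sign, $g_s$ is nondecreasing in each coordinate, so the same algorithm applies.

\paragraph{Algorithm outline.} In each direction:
\begin{itemize}
\item Let $\widetilde Z_i$ be $Z_i$ clipped to its $(\beta/t)$-interval. For $-\dual{L^{\rem}}$, use the reflection of the interval of $\dual{L^{\rem}}$.
\item Apply Lemma~\ref{lem:sum} to $X_i=e^{s\widetilde Z_i}$, and relabel the resulting table to get the law of $V=s\ln(\widehat S/t)+\alpha/2$.
\item Multiply all probabilities by $1-\beta$, put mass $\beta$ at $+\infty$, and return the result.
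\end{itemize}

\begin{theorem}[{\cite[Theorem~4.6]{FS26a}}]\label{thm:main}
Given $\alpha>0$, $\beta\in[0,1]$, $t\in\mathbb N$ and PLD realizations $L^{\rem},L^{\add}$, the algorithm returns PLD realizations $L_t^{\rem},L_t^{\add}$ with the following properties.
\begin{enumerate}
\item \textbf{Validity:} $\psi_t^{\rem}(L^{\rem})\preceq L_t^{\rem}$ and $\psi_t^{\add}(L^{\add})\preceq L_t^{\add}$.
\item \textbf{Tightness:} Both dominations are $(\alpha,\beta)$-tight.
\item \textbf{Running time:} The algorithm uses $O(1+(\IQR_{\beta/t}/\alpha)^2\log^3t)$ operations, where
\[
\IQR_\eta=\max\{\IQR_\eta(L^{\rem}),\ \IQR_\eta(\dual{L^{\rem}}),\ \IQR_\eta(L^{\add})\}.
\]
\end{enumerate}
\end{theorem}

As in \cite{FS26a}, it is understood that $\IQR_{\beta/t}$ is defined, so that $\beta/t\le1/2$, and that it is finite. Otherwise no time bound is asserted, and the grid used there is not defined either. The additive $1$ is the cost of writing an output. For the Gaussian mechanism with noise scale $\sigma$, all three variables are normal with variance $1/\sigma^2$, and the bound becomes $O(1+\log(t/\beta)\log^3(t)/(\sigma\alpha)^2)$.

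\begin{remark}\label{rem:lower}
The same table gives a lower bound. Let $T$ be the exact loss and $U$ the output. Let $U_-$ be distributed as $V-\alpha$ with probability $1-\beta$, and equal to $-\infty$ otherwise. Then $\PP(U>x)=\PP(U_->x-\alpha)+\beta$ for all $x<\infty$, so tightness is exactly the statement $U_-\preceq T$. Thus $U_-\preceq T\preceq U\preceq_{(\alpha,\beta)}U_-$.
\end{remark}

\section{PLD Estimation in Nearly Linear Time}\label{sec:fast}
This section is not needed for Theorem~\ref{thm:main}. After clipping, any way of adding two numbers with small relative error is admissible. Following \cite{FS26b}, we can group pairs by the dyadic band of the larger number and treat each band by FFT. We do not need the result to equal a projection of the exact sum, so the nested grids and projection identities of that work can be omitted. The proof is in Appendix~\ref{apd:fast}.

\begin{theorem}\label{thm:fast}
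For $\alpha\le1$, the validity and tightness guarantees of Theorem~\ref{thm:main} can be achieved in time
\[
O\Bigl(1+\frac{\IQR_{\beta/t}}{\alpha}\,\log^2(t)\,\log\Bigl(\frac{\log t}{\alpha}\Bigr)\Bigr).
\]
\end{theorem}

The bound in \cite{FS26b} has $\Delta+\log t$ in place of $\IQR_{\beta/t}$. There $\Delta$ is the length of a single interval containing the $(\beta/2t)$-intervals of both the input and its negated dual. That work also bounds the bias and the $\chi^2$ error of its output, which we do not.

\section{Discussion}
Lemma~\ref{lem:clip} uses only independence and monotonicity. It therefore reduces any accounting operation with these two properties, composition included, to the case of bounded losses. The price is that the final correction is made for the worst case. The output always has mass $\beta$ at infinity and is always shifted by $\alpha/2$. On a particular input, the accountants of \cite{FS26a,FS26b} may be closer to the truth than this, and we make no claim about relative performance in practice.

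\appendix

\section{Missing Details from Sections~\ref{sec:prelim} and~\ref{sec:main}}\label{apd:main}

\begin{proof}[Proof of Claim~\ref{clm:real}]
In the add direction, $\EE[e^{-T}]=\EE[e^{-L}]\le1$. In the remove direction, put $W_i=e^{-D_i}$ for $1\le i\le t$. By the definition of the dual, on $(0,\infty)$ the law of $e^L$ has density $w\mapsto w$ with respect to the law of $W_1$. The event $L_1=\infty$ contributes nothing to $\EE[e^{-T}]$. By symmetry,
\[
\EE[e^{-T}]=t\,\EE\Bigl[\frac{W_1}{W_1+\dots+W_t};\,W_1>0\Bigr]=\PP(W_1+\dots+W_t>0)\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Starting from $Z_i$, redraw coordinate $i$ independently until its value is at most $b_i$, and call the result $Z_i'$. Then $Z_i'\le\min\{Z_i,b_i\}\le\widetilde Z_i$, so $g(Z')\le g(\widetilde Z)$. By independence, $Z'$ has the law of $Z$ conditioned on the event $A=\{Z_i\le b_i\text{ for all }i\}$. A union bound gives $\PP(A)\ge1-\beta$. Hence
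\[
\PP(g(Z)\le x)\ge\PP(A)\,\PP(g(Z')\le x)\ge(1-\beta)\,\PP(g(\widetilde Z)\le x).
\]
For the second inequality, redraw until the value is at least $a_i$. Then $g(Z')\ge g(\widetilde Z)$, and the same display holds with $A=\{Z_i\ge a_i\text{ for all }i\}$ and with ``$>x$'' in place of ``$\le x$''.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
If $R\le\alpha$, replace each $\ln X_i$ by the midpoint of its interval and let $\widehat S$ be the resulting constant sum. Otherwise let $d=\lceil\log_2t\rceil$ and $h=\alpha/(d+1)$. For $x>0$, let $\rnd x$ be the number obtained by rounding $\ln x$ to the nearest multiple of $h$, with ties going up, and exponentiating.

Start with the list $\rnd{X_1},\dots,\rnd{X_t}$. In one round, split the list into consecutive pairs and replace each pair $x,y$ by $\rnd{x+y}$. If the length is odd, the first entry is left unpaired and unchanged. After $d$ rounds one entry remains, and this is $\widehat S$.

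\textbf{Accuracy:} Each entry stands for the sum of a block of the $X_i$. Multiplying positive numbers by factors in $[e^{-h/2},e^{h/2}]$ multiplies their sum by a factor in the same range. There are $d+1$ layers of rounding, so the logarithm of every entry, including $\widehat S$, is within $(d+1)h/2=\alpha/2$ of the logarithm of its block sum.

\textbf{Running time:} Adding the bounds $c_i\le X_i\le e^Rc_i$ shows that the logarithm of a block sum lies in a fixed interval of length $R$. The logarithm of an entry is thus a multiple of $h$ in a fixed interval of length $R+\alpha$. Its law is an array of size $n\le(R+\alpha)/h+1=O((R/\alpha)\log t)$. At every stage the entries are independent, and all but the first have the same law, so two arrays describe the list. The initial arrays take $O(n)$ queries. A round updates each array by going over at most $n^2$ pairs of values. The total time is $O(n^2\log t)$.
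\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a direction. Let $T=g_s(Z)$, let $\widetilde T=g_s(\widetilde Z)$, and let $U$ be the output. Lemma~\ref{lem:sum} applies with $R=\IQR_{\beta/t}$, and each interval probability of $X_i$ is an interval probability of $Z_i$. This gives the running time. Since $\widetilde T=s\ln(\sum_iX_i/t)$, it also gives $\widetilde T\le V\le\widetilde T+\alpha$. By Lemma~\ref{lem:clip}, for every $x<\infty$,
\begin{align*}
\PP(U\le x)&=(1-\beta)\,\PP(V\le x)\le(1-\beta)\,\PP(\widetilde T\le x)\le\PP(T\le x),\\
\PP(U>x)-\beta&=(1-\beta)\,\PP(V>x)\le(1-\beta)\,\PP(\widetilde T>x-\alpha)\le\PP(T>x-\alpha).
\end{align*}
The first line is validity and the second is tightness. Both properties are trivial at $x=\infty$. Finally, $U$ is never $-\infty$, and validity and Claim~\ref{clm:real} give $\EE[e^{-U}]\le\EE[e^{-T}]\le1$. So $U$ is a PLD realization.
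\end{proof}

\section{Missing Details from Section~\ref{sec:fast}}\label{apd:fast}
We use the standard fact that the FFT convolves two arrays of length $m$ in $O(m\log m)$ operations.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Only the case $R>\alpha$ of Lemma~\ref{lem:sum} changes. Take $h=\alpha/(5(d+1))$, and replace each pair $x,y$ by
\[
\bigl\langle\,u\lceil x/u\rceil+u\lceil y/u\rceil\,\bigr\rangle,
\qquad\text{where } u=2^jh \text{ and } j=\lfloor\log_2\max\{x,y\}\rfloor .
\]
The two ceilings increase $x+y$ by at most $2u\le2h(x+y)$. Each layer therefore changes logarithms by at most $2h+h/2$, and the total error is again at most $\alpha/2$. As before, each entry lies in a fixed interval $[c,e^wc]$ with $w=R+\alpha\le2R$, and its law is an array of size $O(w/h)$.

Consider one update of an array. The maximum of the two entries also lies in a fixed interval whose endpoints have ratio $e^w$, so $j$ takes $O(1+w)$ values. Fix $j$, and with it $u$. The values of an entry that are below $2^{j+1}$ lie in an interval of length at most $2^{j+1}(1-e^{-w})\le2^{j+1}\min\{1,w\}$. Since $h\le\min\{1,w\}$, on these values $\lceil x/u\rceil$ ranges over $m=O(\min\{1,w\}/h)$ consecutive integers.

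The pairs with this $j$ form the set $(0,2^{j+1})^2\setminus(0,2^j)^2$. By independence, the law of $\lceil x/u\rceil+\lceil y/u\rceil$ restricted to these pairs is a difference of two convolutions of arrays of length $m$. Each cell of these arrays is the probability that an entry lies in an interval. It is found in constant time from prefix sums, which are computed once per update. We compute the two convolutions by FFT and add each of the $O(m)$ resulting masses to its cell in the new array.

We have $(1+w)\min\{1,w\}\le2w$ and $m=O(1/h)$. An update therefore costs
\[
O\bigl(w/h+(1+w)\,m\log m\bigr)=O\bigl((w/h)\log(1/h)\bigr).
\]
There are at most $2d$ updates, which gives the stated bound.
\end{proof}

\end{document}
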